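\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\vcs}{V_C^*}
\newcommand{\qcs}{Q_C^*}
\newcommand{\SbP}{\bar S_P}
\newcommand{\dinit}{\delta_{\mathrm{init}}}
\newcommand{\dmax}{\delta_{\max}}

\title{Beyond Horizon Induction: A One-Step Safety Proof\\
for Budget-Conditioned Reachability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Safe reinforcement learning often requires an agent to keep its expected
discounted cost below a threshold. Brahmanage and Kumar showed that this can be
enforced by tracking a budget and forbidding every action whose optimal
cost-to-go exceeds it. Their proof introduces truncated value functions, bounds
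them by induction on the horizon, and takes a limit. We prove the same theorem,
under the same assumptions, without any of these steps. \emph{First}, we
consider a single number $m$, the worst excess of expected cost over budget
among all feasible states. One transition shows that $m\le\gamma m$, where
$\gamma<1$ is the discount factor, and hence $m\le0$. \emph{Second}, we note
that the same calculation gives a tight bound on the constraint violation when
the cost critics are inexact.
\end{abstract}

\section{Introduction}

Constrained Markov decision processes (CMDPs) model agents that pursue reward
while limiting an expected cumulative cost \citep{altman}. Such a limit concerns
an average over entire trajectories, so it is not obvious how to enforce it one
action at a time. Budget-conditioned reachability \citep{bk} does so by adding a
budget to the state and masking the actions that the budget cannot cover. The
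main theorem of that paper says that every policy respecting the mask is safe,
even under stochastic dynamics. This is what allows reward to be optimized by an
ordinary offline reinforcement learning (RL) algorithm. Our aim is a simpler
proof of this theorem.

\paragraph{Approach overview}
Call the expected future cost minus the current budget the \emph{overshoot}. On
average, the budget pays for the immediate cost and for the discounted next
budget. Any overshoot must therefore be inherited from the next state, and it is
multiplied by $\gamma$ on the way back. The worst overshoot is thus at most
$\gamma$ times itself, and so it cannot be positive.

\paragraph{Related work}
The theorem and the construction are due to \citet{bk}, and theirs is the only
proof of this statement that we know. The closest earlier result is the safety
bound of ProSh \citep{prosh}, which uses a budget update of the same form, with
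finite action sets and budgets in a bounded interval. Bounding a supremum by
$\gamma$ times itself is a classical device: it is the one-sided form of the
contraction argument in discounted dynamic programming
\citep{blackwell,denardo}. What we add is the observation that it applies
directly to the overshoot, although the budget is unbounded.
Appendix~\ref{app:related} describes further connections.

\medskip
\noindent\textbf{Contributions:}
\begin{itemize}
\item We prove all three parts of the safety theorem from the definitions, by
looking at one transition (Theorem~\ref{thm:main}).
\item We show that the same proof handles learned cost critics, with the best
possible constant (Theorem~\ref{thm:approx}).
\end{itemize}

\section{Preliminaries}

\subsection{Constrained Markov Decision Process}
We work in the setting of \citet{bk}. A CMDP has a state space $S$, an action
space $A$, a transition kernel $T$, an initial distribution $\mu_0$, a cost
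$c:S\times A\to[0,c_{\max}]$, a discount factor $\gamma<1$ and a threshold
$\dinit$. The reward plays no role here. The budget update below divides by
$\gamma$, so $\gamma>0$ throughout. The constraint on a policy $\pi$ is
\[
J_C(\pi):=\E_\pi\sum_{t=0}^\infty\gamma^t c(s_t,a_t)\le\dinit,
\qquad s_0\sim\mu_0 .
\]
Every discounted sum of costs lies in $[0,\dmax]$, where
$\dmax:=c_{\max}/(1-\gamma)$. The spaces $S$ and $A$ may be continuous. Costs,
policies and value functions are taken to be measurable, as the statement of the
theorem already requires, and claims about trajectories hold almost surely.

\subsection{Optimal Cost-Value Functions}
Let $\vcs(s)$ be the least expected discounted cost that a policy can achieve
from $s$. Let $\qcs(s,a)$ be the same quantity when the first action is $a$.
Both lie in $[0,\dmax]$. A policy that begins with $a$ pays $c(s,a)$, moves to
some $s'$, and from there pays at least $\vcs(s')$ in expectation. Hence
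\begin{equation}\label{eq:bellman}
c(s,a)+\gamma\,\E_{s'\sim T(\cdot\mid s,a)}[\vcs(s')]\le\qcs(s,a).
\end{equation}
This is the easy half of the Bellman optimality equation. We will not need the
other half.

\section{Budget-Conditioned Reachability}

We recall the construction of \citet{bk}, then state and prove their theorem.

\subsection{Feasible States and Budget-Restricted Policies}
The agent observes an augmented state $(s,\delta)$, where $\delta\ge0$ is its
current budget.

\begin{definition}[Feasible Subspace and Restricted Policies]\label{def:sets}
The \emph{feasible subspace} is
\[
\SbP:=\{(s,\delta)\mid \vcs(s)\le\delta\}.
\]
A policy $\pi(\cdot\mid s,\delta)$ belongs to $\Pi_P$ if, at every
$(s,\delta)\in\SbP$, its action satisfies $\qcs(s,a)\le\delta$ with probability
one.
\end{definition}

Outside $\SbP$ no action passes this test, and we require nothing of $\pi$
there.

\subsection{Budget Update and Safety Guarantee}

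\begin{definition}[Soft Budget-Tracking]\label{def:soft}
The budget at the initial state $s_0\sim\mu_0$, and the budget after a
transition from $(s,\delta)$ to $s'$ under action $a$, are
\begin{align}
\delta_0&=\vcs(s_0)+\dinit-\E_{s\sim\mu_0}[\vcs(s)],\label{eq:init}\\
\delta'&=\vcs(s')+\frac{\delta-\qcs(s,a)}{\gamma}.\label{eq:update}
\end{align}
\end{definition}

Under a policy $\pi$ the pairs $(s_t,\delta_t)$ form a Markov chain. We write
$J_C^\pi(s,\delta)$ for the expected discounted cost of this chain when it
starts at $(s,\delta)$.

\begin{theorem}[Safety of Soft Budget-Tracking; \citealp{bk}]\label{thm:main}
Suppose that $\dinit\ge\E_{s\sim\mu_0}[\vcs(s)]$. For every $\pi\in\Pi_P$:
\begin{enumerate}
\item $(s_t,\delta_t)\in\SbP$ for all $t\ge0$;
\item $J_C^\pi(s,\delta)\le\delta$ for all $(s,\delta)\in\SbP$;
\item $J_C(\pi)\le\dinit$.
\end{enumerate}
\end{theorem}

\begin{proof}
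\textbf{1. Persistence.}
The hypothesis and \eqref{eq:init} give $\delta_0\ge\vcs(s_0)$. At any state of
$\SbP$ the chosen action has $\qcs(s,a)\le\delta$, so \eqref{eq:update} gives
$\delta'\ge\vcs(s')$. Thus the chain starts in $\SbP$, and no transition leaves
$\SbP$.

\smallskip\noindent
\textbf{2. Pointwise bound.}
Let
\[
m:=\sup_{(s,\delta)\in\SbP}\big(J_C^\pi(s,\delta)-\delta\big).
\]
This is finite, because $J_C^\pi\le\dmax$ and $\delta\ge0$. Fix
$(s,\delta)\in\SbP$, and let $\E$ average over $a\sim\pi(\cdot\mid s,\delta)$
and $s'\sim T(\cdot\mid s,a)$. Then
\begin{align*}
J_C^\pi(s,\delta)
&=\E\big[c(s,a)+\gamma J_C^\pi(s',\delta')\big]
  &&\text{(Markov property)}\\
&\le\E\big[c(s,a)+\gamma\delta'\big]+\gamma m
  &&\text{(since $(s',\delta')\in\SbP$)}\\
&=\delta+\E\big[c(s,a)+\gamma\vcs(s')-\qcs(s,a)\big]+\gamma m
  &&\text{(by \eqref{eq:update})}\\
&\le\delta+\gamma m
  &&\text{(by \eqref{eq:bellman}).}
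\end{align*}
Subtracting $\delta$ and taking the supremum gives $m\le\gamma m$. Hence
$m\le0$.

\smallskip\noindent
\textbf{3. CMDP constraint.}
By parts 1 and 2 and \eqref{eq:init},
$J_C(\pi)=\E[J_C^\pi(s_0,\delta_0)]\le\E[\delta_0]=\dinit$.
\end{proof}

\paragraph{Intuition for the one-sided supremum}
The usual contraction argument in the supremum norm does not apply to the budget
as it stands. Take one state, one action and $c=0$. Then
$\delta'=\delta/\gamma$, so the functions $J_C^\pi=0$ and
$(s,\delta)\mapsto\delta$ solve the same policy evaluation equation, yet they
are at infinite distance from each other. Their difference $J_C^\pi-\delta$ is
unbounded only \emph{below}, however. Safety needs only an upper bound, which is
why $m$ is defined without an absolute value.

\paragraph{Benefits of the one-step argument}
Parts 1 and 3 are immediate, and our arguments for them agree with those of
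\citet{bk}. The work lies in part 2, for which Table~\ref{tab:compare} compares
the two proofs. Both substitute the budget update into a one-step recursion. The
original proof performs this substitution inside an induction, whereas here it
finishes the proof. We use bounded costs and $\gamma<1$. Both are standing
assumptions of \citet{bk}, who invoke them in their limit step.

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
 & \citet{bk} & This paper\\
\midrule
Auxiliary objects & functions $Q_C^{\pi,h}$, $V_C^{\pi,h}$ for all $h\ge0$
  & one number $m$\\
Induction on the horizon $h$ & base case and inductive step & none\\
Limit $h\to\infty$ & required & none\\
Action values of $\pi$ & bounded first, then averaged & not used\\
Bellman optimality equation & used as an equality
  & only \eqref{eq:bellman}\\
\bottomrule
\end{tabular}
\caption{Ingredients of the two proofs of the pointwise bound.}
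\label{tab:compare}
\end{table}

\section{Safe Offline RL with Learned Critics}

In offline RL the functions $\vcs$ and $\qcs$ are replaced by estimates. Our
proof used their optimality only through \eqref{eq:bellman}, so an error in that
inequality simply adds one term to the calculation.

\begin{theorem}[Safety with Inexact Critics]\label{thm:approx}
Let $\varepsilon\ge0$, and let $\hat V$ and $\hat Q$ be bounded, nonnegative,
measurable functions such that
\begin{equation}\label{eq:residual}
c(s,a)+\gamma\,\E_{s'\sim T(\cdot\mid s,a)}[\hat V(s')]
\le\hat Q(s,a)+\varepsilon\qquad\text{for all }(s,a).
\end{equation}
Use $(\hat V,\hat Q)$ in place of $(\vcs,\qcs)$ in Definitions~\ref{def:sets}
and~\ref{def:soft}, and suppose that $\dinit\ge\E_{s\sim\mu_0}[\hat V(s)]$. Then
every $\pi\in\Pi_P$ keeps the chain in $\SbP$ and satisfies
\[
J_C^\pi(s,\delta)\le\delta+\frac{\varepsilon}{1-\gamma}\quad\text{on }\SbP,
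\qquad
J_C(\pi)\le\dinit+\frac{\varepsilon}{1-\gamma}.
\]
Both bounds can hold with equality.
\end{theorem}

Appendix~\ref{app:approx} gives the details. ProSh has an earlier guarantee of
this kind, with error term $2\|\hat Q-\qcs\|_\infty/(1-\gamma)$
\citep[Theorem~1]{prosh}. Theorem~\ref{thm:approx} measures the error by a
one-sided Bellman residual instead. Like Theorem~\ref{thm:main}, it concerns
policies that obey the mask, and it does not assert that a particular training
procedure produces one.

\section{Conclusion}

The safety of soft budget-tracking follows from two facts about a single
transition: the next state is feasible, and the current budget covers the
expected cost plus the discounted next budget. Together they force the worst
overshoot to satisfy $m\le\gamma m$. This inequality replaces the truncation,
induction and limit of the original proof. With inexact critics it becomes
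$m\le\varepsilon+\gamma m$.

\appendix

\section{Theoretical Results}

\subsection{Inexact Critics}\label{app:approx}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
\textbf{1. Persistence.}
The hypothesis gives $\delta_0\ge\hat V(s_0)$. From any state of $\SbP$ we have
$\delta'-\hat V(s')=(\delta-\hat Q(s,a))/\gamma\ge0$.

\smallskip\noindent
\textbf{2. Cost bounds.}
Define $m$ as before. It is finite, because $J_C^\pi\le\dmax$ and
$\delta\ge\hat V(s)\ge0$ on $\SbP$. For $(s,\delta)\in\SbP$, the calculation in
Theorem~\ref{thm:main} and \eqref{eq:residual} give
\[
J_C^\pi(s,\delta)
\le\delta+\E\big[c(s,a)+\gamma\hat V(s')-\hat Q(s,a)\big]+\gamma m
\le\delta+\varepsilon+\gamma m .
\]
Thus $m\le\varepsilon+\gamma m$, which is the first bound. The second follows by
averaging, since $\E[\delta_0]=\dinit$.

\smallskip\noindent
\textbf{3. Tightness.}
Take one state and one action, with $c=\varepsilon$, $\hat V=\hat Q=0$ and
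$\dinit=0$. Then \eqref{eq:residual} holds and the budget stays at $0$. The only
policy lies in $\Pi_P$, and its cost is $\varepsilon/(1-\gamma)$.
\end{proof}

\section{Extended Related Work}\label{app:related}

Budgets appear as state variables in budgeted RL \citep{carrara} and, for
almost-sure constraints, in Saut\'e RL \citep{saute}. Lyapunov methods
\citep{chow} also derive a global cost bound from one-step inequalities, using a
function of the original state. Probabilistic shields \citep{shield,robust}
track a budget for the probability of reaching an unsafe state. That criterion
is undiscounted, so our argument does not replace their proofs. \citet{shield}
base theirs on the proof of \citet[Theorem~10.15]{baier}. ProSh \citep{prosh}
carries shielding over to discounted costs. With exact critics, its update
becomes \eqref{eq:update} when the risk attached to the state is $\gamma\delta$
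and the risk attached to the action is $\delta$.

Part 2 of Theorem~\ref{thm:main} can also be reached by two standard routes. One
may apply the comparison theorem for Markov chains
\citep[Theorem~14.2.2]{meyn}, or telescope $\gamma^t\E[\delta_t]$ along the
trajectory, as \citet{bk} do without expectations in the deterministic case.
Both routes need the same one-step inequality as our proof. They then accumulate
it over a finite horizon and let the horizon grow, as the original induction
does. Taking the supremum avoids this second stage.

\end{document}
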